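# Structured Black-Box Variational Inference in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

For hierarchical models with $N$ datapoints, black-box variational inference (BBVI) with structured variational families is known to have a sample complexity of $\mathcal O(N^3)$, and $\mathcal O(N^2)$ has been conjectured. We show that inference with these families is possible in nearly linear time. Consider a smooth, strongly log-concave posterior on any factor graph of bounded arity, with a bounded blockwise condition number, and a Gaussian family with any sparse scale pattern. We give an algorithm that runs in time $\widetilde{\mathcal O}(N/\epsilon)$ and returns the optimal variational parameters plus isotropic Gaussian noise of variance $\epsilon$, up to a negligible total variation error. Consequently, all global and local marginals are accurate relative to their posterior standard deviations. For hierarchical, state space and other bounded-treewidth models, we also draw from the optimal *full-rank* approximation, to joint total variation error $\delta$, in time $N\operatorname{polylog}(N/\delta)$. A lower bound shows that the exponents of $N$ and $1/\epsilon$ cannot be improved.

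## 1. Introduction

Black-box variational inference (BBVI; Ranganath et al., 2014; Titsias & Lázaro-Gredilla, 2014) owes much of its popularity to its reputation for handling large datasets. Its convergence theory (Domke et al., 2023; Kim et al., 2023) does not yet support this reputation for hierarchical models. In these models, each datapoint brings its own local variable. The dimension, the condition number and the cost of a gradient therefore all grow with the dataset size $N$.

Ko et al. (2024) identified a way to limit this growth. The gradient variance of a structured family depends on an *effective dimensionality* $d^*$, which can stay constant as $N$ grows. This gave a sample complexity of $\mathcal O(N^3)$, which they conjectured could be lowered to $\mathcal O(N^2)$. However, even $\mathcal O(N^2)$ means one pass over the data per datapoint.

Preconditioning alone does not remove this barrier from the existing analyses. They control an error summed over order $N$ parameters, so certifying even one global variable takes order $N$ passes. Nor is it enough for the average parameter to be accurate. A global variable has a posterior standard deviation of order $N^{-1/2}$, and small local errors can bias it by much more. This raises the question, "Can the optimal structured approximation be computed, to the accuracy that inference requires, at about the cost of reading the data?"

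We show that it can. Our algorithm never computes the iterates of exact gradient descent. It maintains a Gaussian observation centered at the current iterate and converts it into an observation centered at the next one. The conversion adds neither bias nor variance, so it can be repeated until convergence.

1. **Nearly Linear Complexity:** Theorem 1 computes the structured optimum, up to Gaussian noise of known variance, on any factor graph. Variables may belong to arbitrarily many factors. Corollary 1 gives accuracy for all marginals at once.
2. **Full-Rank Accuracy:** Theorem 2 shows that, on models of small treewidth, the full-rank optimum can be estimated and sampled in nearly linear time.
3. **Optimality:** Theorem 3 gives a nearly matching lower bound for all gradient-based algorithms, even for the mean of a single global variable.

## 2. Preliminaries

**Notation** We write $|x|$ and $|x|_\infty$ for the Euclidean and maximum norms, and $\|A\|$ and $\|A\|_{\rm F}$ for the operator and Frobenius norms. For a random variable, $\|Z\|_k=(\mathbb E|Z|^k)^{1/k}$. TV is the total variation distance, and $\varphi$ is the standard Gaussian density. Unless stated otherwise, $c$ is a universal constant that may change from line to line.

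### 2.1 Variational Inference on Factor Graphs

The variable $z\in\mathbb R^d$ consists of blocks $z_b\in\mathbb R^{d_b}$ for $b=1,\dots,B$. The posterior is $\pi\propto e^{-\ell}$, where

$$\ell(z)=\sum_{n=1}^N\ell_n(z_{A_n}).$$

Each factor uses a set $A_n$ of at most $r$ blocks, and each block is used by some factor. We regard $r$ as fixed. A two-level model $\ell_n(z,y_n)$ has $r=2$. A state space model with global parameters has $r=3$.

**Assumption 1 (Blockwise Conditioning).** Each $\ell_n$ is twice continuously differentiable, with
$$-L_n\preceq\nabla^2\ell_n\preceq L_n,\qquad L_n=\operatorname{diag}(L_{n,b}I_{d_b})_{b\in A_n},\quad L_{n,b}>0.$$
Setting $D_b=\sum_{n:\,b\in A_n}L_{n,b}$ and $D=\operatorname{diag}(D_bI_{d_b})$, we have $\nabla^2\ell\succeq D/\kappa$.

**Remark 1.** If every $\ell_n$ is $L$-smooth and $\mu$-strongly convex in its own variables, then $\kappa=L/\mu$ on every graph. The bound of Ko et al. is still $\mathcal O(N^3)$ in this case. In general, a bounded $\kappa$ expresses posterior contraction: a variable shared by many factors has proportionally large curvature. The factors need not be convex, and no higher derivatives are assumed.

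### 2.2 Variational Family

**Definition 1 (Structured Gaussian Family).** Fix a block lower triangular sparsity pattern that contains the diagonal. The set $\Lambda$ consists of all $\lambda=[m,C]\in\mathbb R^{d\times(1+d)}$ such that $C$ follows the pattern and each $C_{bb}$ is symmetric positive definite. We set $q_\lambda=\mathcal N(m,CC^\top)$.

Triangular diagonal blocks would give the same distributions. Following Ko et al., the effective dimensionality $d^*$ is the maximum over $n$ of the number of scalar columns of $C$ that may be non-zero in the block rows $A_n$. For their bordered block-diagonal pattern, $d^*=d_z+d_y$.

Let $u\sim\mathcal N(0,I)$ and $\bar u=(1,u)$. Up to a constant, $\mathrm{KL}(q_\lambda\,\|\,\pi)$ equals

$$F(\lambda)=f(\lambda)-\sum_b\log\det C_{bb},\qquad f=\sum_nf_n,\quad f_n(\lambda)=\mathbb E\,\ell_n\big((\lambda\bar u)_{A_n}\big).$$

Its unique minimizer is $\lambda^*=[m^*,C^*]$, and $q^*=q_{\lambda^*}$. We identify the span of $\Lambda$ with $\mathbb R^P$ through a Frobenius-orthonormal basis $(E_i)$, in which each $E_i$ is supported on a single block row.

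### 2.3 Normalization and Cost

We replace $z$ by $D^{1/2}z$. From now on,

$$\kappa^{-1}I\preceq\nabla^2\ell\preceq I,$$

and the smoothness constants become weights $w_{n,b}=L_{n,b}/D_b$ with $\sum_nw_{n,b}=1$. In these coordinates, every unit direction has a posterior standard deviation between $1$ and $\sqrt\kappa$.

The initial point is $\lambda_0=[0,I]$. The algorithm knows the weights, $\kappa$, and a bound $\Delta_0\ge\max\{2,|\lambda_0-\lambda^*|\}$. Time counts evaluations of a single $\nabla\ell_n$, real arithmetic operations, and draws from standard distributions. The notation $\widetilde{\mathcal O}$ hides a polynomial in $\kappa$, $d^*$ and $\log(N\Delta_0/(\epsilon\delta))$. This polynomial depends only on $r$.

## 3. Theoretical Analysis

### 3.1 Why Local Accuracy Is Not Enough

Consider, in its original coordinates, the two-level model

$$\ell_n(z,y_n)=\tfrac12(z^2+y_n^2)+\tfrac16\sin(z)\big(\cos y_n-e^{-1/2}\big).$$

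The stationarity equations give $q^*=\mathcal N(0,1/N)\otimes\mathcal N(0,I_N)$. Perturb only the local means, by independent $\mathcal N(0,\epsilon)$ errors. The expected derivative of $F$ in the global mean becomes

$$\tfrac N6\,e^{-1/(2N)}e^{-1/2}\big(e^{-\epsilon/2}-1\big)=-\Theta(\epsilon N).$$

The curvature in this coordinate is $\Theta(N)$. The resulting displacement is thus of order $\epsilon\sqrt N$ posterior standard deviations, although the local errors are unbiased. This is a computational version of the incidental parameter problem (Neyman & Scott, 1948). It arises from evaluating a nonlinear gradient at a noisy iterate.

### 3.2 Complexity on Arbitrary Factor Graphs

Our main result removes this bias to all orders.

**Theorem 1.** *Let Assumption 1 hold, fix any scale pattern, and let $\epsilon,\delta\in(0,1)$. There is an algorithm that runs in time $\widetilde{\mathcal O}(N/\epsilon)$ and returns $\widehat\lambda\in\mathbb R^P$ with*
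$$\mathrm{TV}\Big(\operatorname{Law}(\widehat\lambda),\ \mathcal N(\lambda^*,\epsilon I_P)\Big)\le\delta.$$

See the full proof in Appendix A.4.

Up to the error $\delta$, every linear functional of $\lambda^*$ thus comes with an exact finite-sample confidence interval. The distribution $\widehat q=\mathcal N(\widehat m,\widehat C\widehat C^\top)$ also inherits the following guarantee.

**Corollary 1 (All Marginals).** *Fix a finite set $\mathcal V\subset\mathbb R^d$, such as the set of coordinate vectors. In time $\widetilde{\mathcal O}(N/\epsilon)$, now also hiding a polynomial in $\log|\mathcal V|$, one can compute $\widehat q$ such that, with probability at least $1-\delta$,*
$$W_2\Big(\operatorname{Law}_{\widehat q}(v^\top z),\ \operatorname{Law}_{q^*}(v^\top z)\Big)\le\sqrt\epsilon\,\operatorname{sd}_\pi(v^\top z)\qquad\text{for all }v\in\mathcal V.$$

Here $W_2$ is the Wasserstein distance. The statement is unaffected by our normalization. It covers local variables, global variables, and dense contrasts such as the average of all random effects.

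**Remark 2 (The Quadratic Conjecture).** Since $P=\mathcal O(Nd^{*2})$, applying Theorem 1 with variance $\epsilon/(cP\log(2/\delta))$ gives $|\widehat\lambda-\lambda^*|^2\le\epsilon$ with probability $1-2\delta$ in time $\widetilde{\mathcal O}(N^2/\epsilon)$. For bounded $\kappa$, our algorithm therefore attains the conjectured order for the summed error. Corollary 1 shows that the extra factor of $N$ is unnecessary for marginals.

### 3.3 Full-Rank Accuracy from Structured Families

An *elimination forest* is a rooted forest on the blocks in which, of any two blocks sharing a factor, one is an ancestor of the other. Its *ancestor pattern* permits $C_{bb'}\ne0$ exactly when $b'=b$ or $b'$ is an ancestor of $b$. Let $q^{\rm full}$ minimize $\mathrm{KL}(q\,\|\,\pi)$ over all Gaussians on $\mathbb R^d$.

**Theorem 2.** *Let Assumption 1 hold and use the ancestor pattern of a given elimination forest.*

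1. *We have $q^*=q^{\rm full}$, and $d^*$ is at most the largest total dimension of a root-to-leaf path.*
2. *In time $N\operatorname{poly}\big(\kappa,d^*,\log(N\Delta_0/\delta)\big)$, one can draw $\widehat z\in\mathbb R^d$ with $\mathrm{TV}(\operatorname{Law}(\widehat z),q^{\rm full})\le\delta$.*

See the full proof in Appendix A.5.

Part 1 follows from the known sparsity of the optimal precision matrix (Opper & Archambeau, 2009; see also Agrawal & Domke, 2021). Part 2 controls the joint distribution of all $d$ coordinates, with only polylogarithmic dependence on the accuracy.

**Remark 3.** For a two-level model, the ancestor pattern is the bordered block-diagonal one. If the graph of blocks has treewidth $w$, recursively removing balanced separators gives a forest of depth at most $(w+1)(1+\log_2B)$ (Bodlaender et al., 1995). In particular, a state space model has $d^*=\mathcal O(d_z+d_y\log N)$.

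### 3.4 A Nearly Matching Lower Bound

**Theorem 3.** *For each $d_y\ge1$ there is $c_{d_y}>0$ such that the following holds for every $N$, every $\epsilon\le c_{d_y}$ and every scale pattern. Consider two-level models with a scalar global variable $z$, local dimension $d_y$, and $\kappa=2$. Any randomized algorithm that, on all such models, estimates $\mathbb E_{q^*}z$ to within $\sqrt\epsilon\operatorname{sd}_\pi(z)$ with probability $0.99$ needs*
$$c_{d_y}\,N\,\epsilon^{-d_y/(d_y+4)}$$
*factor gradient queries in the worst case.*

See the full proof in Appendix A.6.

The dependence on $N$ in Corollary 1 is therefore optimal up to logarithms. No exponent of $1/\epsilon$ below one is valid for all block sizes.

## 4. Discussions

**Conclusions** Under Assumption 1, polylogarithmically many passes over the data suffice for inference with structured Gaussian families. For models of small treewidth, they also suffice for the full-rank optimum.

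**Related Works** The closest work is Ko et al. (2024), from which we take the problem, the families and the effective dimensionality. Stochastic methods for full-rank Gaussians have guarantees of order $d/\epsilon$ iterations (Diao et al., 2023), which is quadratic work here. Kim et al. (2025) nearly remove the explicit dimension factor for mean-field families, but their guarantee also concerns an error summed over all parameters. Multilevel Monte Carlo reduces the bias of stochastic minimizers (Asi et al., 2021) and of evidence estimates (Ishikawa & Goda, 2021). These results do not give dimension-free error in each direction on a general graph.

For posterior sampling, Ascolani et al. (2024) prove fast mixing of the Gibbs sampler under a similar blockwise condition number. For unstructured targets, OpenAI (2026) obtains $d^{o(1)}$ queries using subroutines whose outputs carry Gaussian noise, while Zhou & Suzuki (2026) rule out polylogarithmic bounds. These works do not compute variational optima.

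Our key lemma is related to the reductions of Lou et al. (2025). They turn a scalar $\mathcal N(\theta,1)$ observation into a Gaussian observation of a nonlinear function of $\theta$, with a polylogarithmic increase in variance. Such a loss cannot be paid at every iteration, and we must also handle maps that are coupled and accessible only through queries. We borrow Gaussian cloning from Brennan et al. (2018). Our Poisson rejection step follows Beskos et al. (2006) and Chen et al. (2026). Reweighting Gaussian queries to nearby parameters appears in Carmon et al. (2023), and the lower bound adapts the bump construction of Bakhvalov (1959).

**Limitations of the Current Theory** Our guarantees concern a new algorithm, and they say nothing about plain SGD. The hidden polynomial has high degree, and we make no claim about practical speed. The base distribution must be Gaussian. Under the unscaled strong convexity assumption of Ko et al. alone, $\kappa$ can grow with $N$, and the bound is then no longer nearly linear. Finally, we do not obtain the full-rank optimum on graphs of large treewidth.

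## A. Proofs

### A.1 Definitions

We consider maps $\Phi=\sum_{n=1}^{N'}\Phi_n$ from an open subset of $\mathbb R^P$ to $\mathbb R^P$. Each $\Phi_n$ reads and writes only the coordinates in a set $S_n$. These sets cover all coordinates and have size at most $p$. They carry weights $w_{n,i}\in(0,1]$, for $i\in S_n$, with $\sum_nw_{n,i}\le2$ for each $i$.

Given $n$, a coordinate $i\in S_n$, and a multi-index $\alpha\ne0$ on $S_n$ of order $|\alpha|$, form a list of $|\alpha|+1$ weights. It contains $w_{n,i}$ once, together with $\alpha_j$ copies of each $w_{n,j}$. Let $w_{(1)}\le w_{(2)}$ be its two smallest entries.

**Definition 2 (Admissibility).** For $K\ge1$, the map $\Phi$ is *$K$-admissible at $\theta'$* if the expansions
$$\Phi_{n,i}(\theta'+\Delta)=\sum_\alpha a_{n,i,\alpha}\Delta^\alpha$$
converge absolutely for $|\Delta|_\infty<1/K$, and one can draw unbiased estimates $\widehat a_{n,i,\alpha}$ in time $\operatorname{poly}(p,|\alpha|)$ that satisfy

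$$|\widehat a_{n,i,0}-a_{n,i,0}|\le K\sqrt{w_{n,i}},\qquad|\widehat a_{n,i,\alpha}|\le K^{|\alpha|}\sqrt{w_{(1)}w_{(2)}}\quad(\alpha\ne0).\tag{1}$$

The appearance of the two *smallest* weights in (1) is what allows variables of arbitrary degree.

### A.2 Auxiliary Lemmas

We use three standard facts.

**(F1)** If $M_n$ is supported on $S_n\times S_n$ and $|(M_n)_{ij}|\le\beta\sqrt{w_{n,i}w_{n,j}}$, then $\|\sum_nM_n\|\le2p\beta$. Indeed, Cauchy–Schwarz gives
$$\sum_n|x^\top M_ny|\le p\beta\sum_n\Big(\sum_iw_{n,i}x_i^2\Big)^{1/2}\Big(\sum_jw_{n,j}y_j^2\Big)^{1/2}\le2p\beta|x||y|.$$

**(F2)** For independent variables and $k\ge2$, Rosenthal's inequality (Johnson et al., 1985) gives
$$\Big\|\sum_n(Z_n-\mathbb EZ_n)\Big\|_k\le ck\max_{t\in\{2,k\}}\Big(\sum_n\mathbb E|Z_n|^t\Big)^{1/t}.$$

**(F3)** Suppose two Gaussians on $\mathbb R^P$ have equal means and commuting covariances whose eigenvalue ratios lie in $[1-\beta,1+\beta]$. Then their TV distance is at most $cP\beta$.

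**Lemma 1 (Splitting).** *A draw $X\sim\mathcal N(\theta,\sigma^2)$ with unknown $\theta$ can be split into independent draws from $\mathcal N(\theta,\sigma_j^2)$ whenever $\sum_j\sigma_j^{-2}\le\sigma^{-2}$, at constant cost per draw.*

*Proof.* For $t\in(0,1)$ and an independent $G\sim\mathcal N(0,\sigma^2)$, the variables $X+\sqrt{(1-t)/t}\,G$ and $X-\sqrt{t/(1-t)}\,G$ are uncorrelated and jointly Gaussian. Their variances are $\sigma^2/t$ and $\sigma^2/(1-t)$. Iterate. ∎

**Lemma 2 (Gaussianizing a Mean).** *Let $k\ge2$ be an integer. Given $33k$ independent copies of a real variable $Z$ with $\|Z-\mathbb EZ\|_k\le s/(16\sqrt k)$, one can draw from $\mathcal N(\mathbb EZ,s^2)$ in time $\mathcal O(k)$, up to TV error $c2^{-k}$.*

*Proof.* Rescale so that $s=1$, and let $\zeta=1/(16\sqrt k)$. Set aside one copy $Z_0$. By Markov's inequality, $\mu=\mathbb EZ-Z_0$ satisfies $|\mu|\le2\zeta$ except with probability $2^{-k}$. Condition on such a $Z_0$. The variables $W_j=Z_j-Z_0$ then have mean $\mu$ and $\|W_j\|_k\le3\zeta$.

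Let $[\cdot]$ denote clipping to $[-1,1]$. In one trial, draw $y\sim\varphi$ and $\nu\sim\mathrm{Poisson}(2)$. Using fresh copies, accept with probability $\prod_{j=1}^\nu(1+[yW_j])/2$.

Given $y$, the acceptance probability is $e^{h(y)-1}\ge e^{-2}$, where $h(y)=\mathbb E\,[yW_1]$. An accepted $y$ therefore has density proportional to $\varphi e^h$. Moreover,
$$|h(y)-\mu y|\le\mathbb E\big(|yW_1|\mathbf 1_{\{|yW_1|>1\}}\big)\le(3\zeta|y|)^k.$$
By Cauchy–Schwarz,
$$\int\varphi\,|e^h-e^{\mu y}|\le\int\varphi\,(e+e^{\mu y})(3\zeta|y|)^k\le c\big(3\zeta\sqrt{2k}\big)^k\le c2^{-k}.$$
Since $\int\varphi e^{\mu y}\ge1$, the accepted draw is within $c2^{-k}$ of $\mathcal N(\mu,1)$. Return $Z_0+y$.

Finally, $8k$ trials all fail with probability at most $e^{-k}$. They consume $\mathrm{Poisson}(16k)$ copies, which exceeds $32k$ with probability at most $e^{-k}$. In either event, return zero. ∎

### A.3 Applying a Contraction to an Unknown Gaussian Mean

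**Proof Sketch** We split the observation into three parts. The first is used to linearize the map. The second is spent on an unbiased estimate of the nonlinear remainder, which Lemma 2 makes Gaussian. The third, which holds most of the precision, passes through the linearization. The contraction compensates for the precision spent on the first two.

**Lemma 3.** *Let $\eta\in(0,1/4]$ and let $k\ge2$ be an integer. There is $\sigma_0=1/\operatorname{poly}(K,p,k,1/\eta)\le1$ such that, for each $\sigma\le\sigma_0$, some procedure running in time $N'\operatorname{poly}(K,p,k,1/\eta,1/\sigma)$ has the following property.*

*Suppose that, at every $\theta'$ with $|\theta'-\theta|_\infty\le1/K$, the map $\Phi$ is $K$-admissible and its Jacobian satisfies $\|\nabla\Phi(\theta')\|\le1-3\eta$. Then, given $X\sim\mathcal N(\theta,\sigma^2I)$ but not $\theta$, the procedure returns a draw from $\mathcal N(\Phi(\theta),\sigma^2I)$, up to TV error $ckp^2N'2^{-k}$.*

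*Proof.* Set
$$\tau^2=265\,pk^2\sigma^2/\eta,\qquad M=\lceil\tau^{-4}\rceil,\qquad\xi=4pK\sqrt k\,\tau.$$
Since $\xi^2=\operatorname{poly}(K,p,k,1/\eta)\,\sigma^2$, we can choose $\sigma_0$ so that

$$\xi^2\le\eta,\qquad c_0k\xi^2\le\frac{\sqrt\eta\,\sigma}{16\sqrt k},\tag{2}$$

where $c_0$ is the universal constant in (5) below. In particular, $\tau<1/K$. If any operation is undefined or exceeds its budget, the procedure returns zero.

**Step 1: Splitting.** By Lemma 1, split $X$ into independent vectors
$$\theta',U\sim\mathcal N\Big(\theta,\frac{\sigma^2}\eta I\Big),\qquad V\sim\mathcal N\Big(\theta,\frac{\sigma^2}{1-2\eta}I\Big).$$
Except with probability $2Pe^{-k}$, the vector $\Delta=\theta-\theta'$ satisfies $|\Delta|_\infty\le\sigma\sqrt{2k/\eta}\le\tau$. Condition on such a $\theta'$, and expand $\Phi$ around it.

**Step 2: Linearization.** For $i,j\in S_n$, let $(J_n)_{ij}$ be the average of $M$ draws of $\widehat a_{n,i,1_j}$, where $1_j$ is the $j$th unit multi-index. By (1) and Hoeffding's inequality,

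$$|(J_n)_{ij}-a_{n,i,1_j}|\le\sqrt{2k}\,K\tau^2\sqrt{w_{n,i}w_{n,j}}\quad\text{for all }n,i,j,\tag{3}$$

except with probability $2p^2N'e^{-k}$. Condition on matrices satisfying (3), and let $J=\sum_nJ_n$. By (F1) and (2), $\|J-\nabla\Phi(\theta')\|\le\xi^2\le\eta$. Hence $\|J\|\le1-2\eta$.

It remains to observe the remainder $\varrho=\Phi(\theta)-J\Delta$.

**Step 3: Estimating the remainder.** Suppose for now that we can request independent Gaussian observations of any $\Delta_j$, with any variance. For each pair $(n,i)$, let $Z^0_{n,i}$ be the average of $M$ fresh draws of $\widehat a_{n,i,0}$. Independently, construct $Z^1_{n,i}$ as follows.

1. Draw an order $l\ge1$ with probability $2^{-l}$, and then $l$ independent uniform elements of $S_n$. Let $\alpha$ record their multiplicities. Its probability satisfies $\Pr(\alpha)\ge(2p)^{-l}$.
2. With probability $1-w_{(2)}$, set $Z^1_{n,i}=0$ and stop.
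3. If $l\ge2$, let $\widehat b$ be a fresh draw of $\widehat a_{n,i,\alpha}$. If $\alpha=1_j$, let $\widehat b$ be the average of $M$ fresh draws minus $(J_n)_{ij}$.
4. For each of the $l$ drawn elements $j$, request a fresh observation of $\Delta_j$ with variance $\tau^2\max\{1,w_{(2)}/w_{n,j}\}$. Let $\Pi$ be the product of these observations.
5. Set $Z^1_{n,i}=\widehat b\,\Pi/(\Pr(\alpha)\,w_{(2)})$.

Let $Z_i=\sum_{n:\,i\in S_n}(Z^0_{n,i}+Z^1_{n,i})$. Given $\alpha$, the variables $\widehat b$ and $\Pi$ are independent and $\mathbb E\,\Pi=\Delta^\alpha$. Thus $\mathbb EZ_i=\varrho_i$, where integrability follows from the next bounds.

The observation requested for $j$ has $L^k$ norm at most $2\sqrt k\,\tau\max\{1,w_{(2)}/w_{n,j}\}^{1/2}$. In the list of $l+1$ weights, only the smallest can lie below $w_{(2)}$. The product of $\max\{1,w_{(2)}/w\}$ over the whole list is therefore $w_{(2)}/w_{(1)}$. Removing the entry of the output coordinate $i$ gives
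$$\|\Pi\|_k\le(2\sqrt k\,\tau)^l\,\Big(\frac{w_{(2)}}{w_{(1)}}\Big)^{1/2}\min\Big\{1,\frac{w_{n,i}}{w_{(2)}}\Big\}^{1/2}.$$

For $l\ge2$, (1) gives $|\widehat b|\le K^l\sqrt{w_{(1)}w_{(2)}}$. For $l=1$, Hoeffding's inequality and (3) give $\|\widehat b\|_k\le c\sqrt kK\tau^2\sqrt{w_{(1)}w_{(2)}}$.

Now condition on $\alpha$ and on not stopping in item 2. In the $L^k$ norm of $Z^1_{n,i}$, the powers of $w_{(1)}$ and $w_{(2)}$ outside the minimum cancel. The remaining prefactor is at most $\xi^l$ for $l\ge2$, and at most $c\xi\sqrt k\tau^2$ for $l=1$. In both cases, the conditional norm is at most $c\xi^2\min\{1,w_{n,i}/w_{(2)}\}^{1/2}$. Hence, for $t\in\{2,k\}$,

$$\mathbb E|Z^1_{n,i}|^t\le(c\xi^2)^t\,\mathbb E_\alpha\Big[w_{(2)}\min\Big\{1,\frac{w_{n,i}}{w_{(2)}}\Big\}^{t/2}\Big]\le(c\xi^2)^t\,w_{n,i}.\tag{4}$$

Since $\sum_nw_{n,i}\le2$, Hoeffding's inequality also gives $\|\sum_n(Z^0_{n,i}-a_{n,i,0})\|_k\le c\sqrt kK\tau^2\le c\xi^2$. Combining this with (4) and (F2),

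$$\|Z_i-\varrho_i\|_k\le c_0k\xi^2.\tag{5}$$

Generate $33k$ copies of every $Z_i$, all mutually independent. By (2), (5) and Lemma 2, we obtain a vector $Y$ within TV distance $cP2^{-k}$ of $\mathcal N(\varrho,\eta\sigma^2I)$.

**Step 4: Supplying the observations.** The requests depend only on items 1 and 2, so we draw all of those choices in advance. Some order exceeds $k$ with probability at most $33kpN'2^{-k}$.

Fix a coordinate $j$, and measure precision in units of $\tau^{-2}$. Count only draws of order at most $k$. A copy of $Z^1_{n,i}$ with $j\in S_n$ then requests a precision in $[0,k]$ from $j$. Its expected request is at most
$$\mathbb E_\alpha\big[w_{(2)}\,l\min\{1,w_{n,j}/w_{(2)}\}\big]\le2w_{n,j}.$$
Summing over $i$, $n$ and the copies, the total request $T_j$ has mean at most $132pk$. Its summands are independent, so
$$\mathbb Ee^{T_j/k}\le e^{(e-1)\mathbb ET_j/k}\le e^{264p}.$$
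Thus $T_j\le264pk+k^2\le265pk^2$, except with probability $e^{-k}$.

This amounts to a precision of at most $265pk^2/\tau^2=\eta/\sigma^2$, which is the precision of $U_j-\theta'_j$ as an observation of $\Delta_j$. Lemma 1 then supplies all requests with exactly the required joint law. The actual procedure and the idealized one of Step 3 therefore differ in TV by at most $33kpN'2^{-k}+Pe^{-k}$. Neither uses $V$.

**Step 5: Recombination.** Let $\Omega=(1-\eta)I-JJ^\top/(1-2\eta)$, so that $\eta I\preceq\Omega\preceq I$. With a fresh $G\sim\mathcal N(0,I)$, return
$$Y+J(V-\theta')+\sigma\,\Omega^{1/2}G.$$
If $Y$ has its ideal law, the three terms are independent Gaussians. Their total mean is $\varrho+J\Delta=\Phi(\theta)$, and their total covariance is $\sigma^2I$. This law does not depend on the values of $\theta'$ and $J_n$ on which we conditioned.

To compute $\Omega^{1/2}G$, truncate $\sum_j\binom{1/2}{j}(\Omega-I)^j$ at degree $\lceil(k+\log(1/\eta))/\eta\rceil$. The operator error is at most $\eta e^{-k}$, which costs $cPe^{-k}$ in TV by (F3). Each multiplication by $J$ or $J^\top$ takes time $\mathcal O(p^2N')$.

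Steps 1–4 take time $N'M\operatorname{poly}(p,k)$. Summing the errors and using $P\le pN'$ completes the proof. ∎

### A.4 Complexity of Structured Variational Inference

We apply Lemma 3 to the exact gradient step. Set
$$R^2=2\kappa d^*,\qquad\gamma=\frac1{5R^2},\qquad\Phi(\lambda)=\lambda-\gamma\nabla F(\lambda).$$
Writing $C_{:b}$ for the $b$th block column, define the closed convex set
$$\mathcal G=\{\lambda\in\Lambda:\ \|C_{:b}\|_{\rm F}\le R\text{ and }C_{bb}\succeq I/R\text{ for all }b\}.$$
It contains $\lambda_0$, because $d_b\le d^*$.

#### A.4.1 Key Lemmas

**Lemma 4 (Exact Gradient Descent).** *Wherever $C_{bb}\succeq I/(2R)$ for all $b$, we have $\|\nabla\Phi\|\le1-\gamma/\kappa$. Moreover, $\Phi(\mathcal G)\subseteq\mathcal G$ and $\lambda^*\in\mathcal G$.*

*Proof.* As in Domke (2020), the second derivative of $f$ in a direction $\Delta$ is $\mathbb E[(\Delta\bar u)^\top\nabla^2\ell(\lambda\bar u)\Delta\bar u]$. This lies between $|\Delta|^2/\kappa$ and $|\Delta|^2$. The entropy contributes $\sum_b\operatorname{tr}\big((C_{bb}^{-1}\Delta_{bb})^2\big)\in[0,4R^2|\Delta|^2]$. Hence $I/\kappa\preceq\nabla^2F\preceq I/\gamma$, which proves the first claim.

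Let $\lambda\in\mathcal G$ and $H=\mathbb E_{q_\lambda}\nabla^2\ell$. By Gaussian integration by parts, the updated column is
$$C^+_{:b}=C_{:b}-\gamma\big(\mathcal P_b(HC_{:b})-C_{bb}^{-1}\big).$$
Here $\mathcal P_b$ is the orthogonal projection onto the permitted columns, and $C_{bb}^{-1}$ is placed in the diagonal block. Expanding the square,
$$\|C^+_{:b}\|_{\rm F}^2\le\Big(1-\frac{2\gamma}\kappa\Big)R^2+2\gamma d^*+\gamma^2\big(R+R\sqrt{d^*}\big)^2\le R^2-2\gamma d^*+4\gamma^2d^*R^2\le R^2.$$
The function $x+\gamma/x$ is increasing for $x\ge1/R$, and $\|HC_{:b}\|_{\rm F}\le R$. Thus $C^+_{bb}\succeq(1/R+\gamma R-\gamma R)I=I/R$.

So $\Phi$ is a contraction of $\mathcal G$ and has a fixed point there. Since $F$ is strongly convex on $\Lambda$, this point is its unique minimizer. ∎

We now put $\Phi$ in the form of Section A.1. Factor $n$ contributes $-\gamma\nabla f_n$ on the coordinates $S_n$ in the block rows $A_n$. A coordinate $i$ in block row $b$ has weight $w_{n,i}=w_{n,b}$.

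Each block $b$ contributes one further term, with all weights equal to one. This term returns block row $b$ of $\lambda$, with $\gamma C_{bb}^{-1}$ added to its diagonal block. There are $N'=N+B\le(r+1)N$ terms, and we take $p=3d^{*2}$.

**Lemma 5 (Taylor Coefficients from Gradient Queries).** *There is $K=\operatorname{poly}(\kappa,d^*)$ such that both $\nabla f$ and $\Phi$ are $K$-admissible at every $\lambda'$ within $|\cdot|_\infty$-distance $1/K$ of $\mathcal G$. At these points, $C'_{bb}\succeq I/(2R)$ for all $b$.*

*Proof.* Let $\Gamma=(4rR^2)^r$ and $\rho=1/(40d^*\Gamma\sqrt p)$, and let $\lambda'$ be within distance $\rho$ of $\mathcal G$. Fix $n$. Restrict all matrices to the block rows $A_n$ and their $s\le d^*$ active scale columns, so that now $u\in\mathbb R^s$.

**Conditioning.** A perturbation with coordinates bounded by $\rho$ has Frobenius norm at most $\sqrt p\rho\le1/(4R)$. Hence $C'_{bb}\succeq I/(2R)$, each block of $C'$ has norm at most $2R$, and $\|C'\|\le2R\sqrt{d^*}$.

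The square submatrix on $A_n\times A_n$ is block triangular with at most $r$ diagonal blocks. Its finite Neumann series bounds the norm of its inverse by $2R\sum_{j<r}(4rR^2)^j\le\Gamma$. Padding this inverse with zeros gives a matrix $Q$ with $C'Q=I$ and $\|Q\|\le\Gamma$.

**A coefficient estimator.** Let $g$ be a function with $|g(x)|\le\omega|x-m'|$, and set
$$\Psi(\Delta)=\mathbb E\big[g((\lambda'+\Delta)\bar u)^\top E_i\bar u\big].$$
Write $\Delta=[\Delta_m,\Delta_C]$ and substitute $v=u+Q\Delta\bar u$. Then $(\lambda'+\Delta)\bar u=m'+C'v$, and
$$u=u(v,\Delta)=(I+Q\Delta_C)^{-1}(v-Q\Delta_m).$$
Let $\widetilde\varphi$ be the density of $\mathcal N(0,(1+1/s)I_s)$. For real $\Delta$ with $|\Delta|_\infty\le\rho$, we get $\Psi(\Delta)=\mathbb E_{v\sim\widetilde\varphi}\widehat\Psi(v,\Delta)$, where
$$\widehat\Psi(v,\Delta)=g(m'+C'v)^\top E_i\bar u\;\frac{\varphi(u)}{\widetilde\varphi(v)\det(I+Q\Delta_C)}.$$

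The argument of $g$ no longer depends on $\Delta$. Reading $\varphi(u)$ as $(2\pi)^{-s/2}e^{-u^\top u/2}$, the function $\widehat\Psi$ is thus holomorphic near the complex polydisc $|\Delta|_\infty\le\rho$. On that polydisc $\|Q\Delta\|\le1/(40s)$, so
$$|u-v|\le\frac{1+|v|}{20s},\qquad\big|u^\top u-|v|^2\big|\le\frac{1+|v|^2}{4s},\qquad|\det(I+Q\Delta_C)|\ge\frac{39}{40}.$$
Also, $\varphi(v)/\widetilde\varphi(v)\le\sqrt e\,e^{-|v|^2/(4s)}$. Together, these give
$$|\widehat\Psi|\le c\,\omega R\sqrt{d^*}\,|v|(1+|v|)\,e^{-|v|^2/(8s)}\le K_0\,\omega,\qquad K_0=cR(d^*)^{3/2}\ge1.$$

Let $\zeta$ have independent coordinates, uniform on the complex unit circle. By Cauchy's formula,

$$\operatorname{Re}\big[\rho^{-|\alpha|}\zeta^{-\alpha}\,\widehat\Psi(v,\rho\zeta)\big]\tag{6}$$

is an unbiased estimate of the coefficient of $\Delta^\alpha$ in $\Psi$. It is bounded by $K_0\omega\rho^{-|\alpha|}$ and uses one evaluation of $g$.

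**Order zero.** For $i$ in block row $b$, we have $\partial_if_n(\lambda)=\mathbb E[\nabla_b\ell_n(\lambda\bar u)^\top E_i\bar u]$, with $\nabla_b\ell_n$ padded by zeros. Take $g(x)=\nabla_b\ell_n(x)-\nabla_b\ell_n(m')$. Assumption 1 allows $\omega=\sqrt{w_{n,b}}$.

The subtracted term contributes a constant that one query determines exactly. This gives the first bound in (1) with constant $2K_0$. It also shows that the Taylor series of $\partial_if_n$ converges absolutely to $\partial_if_n$ for $|\Delta|_\infty<\rho$.

**Higher orders.** Let $\alpha\ne0$ and $\beta=\alpha+1_i$. Let $i_1,i_2$ be the coordinates of the two smallest entries of the weight list, and let $b_1,b_2$ be their block rows. These may coincide.

By symmetry of mixed partial derivatives, the coefficient of $\Delta^\alpha$ in $\partial_if_n$ equals $\beta_i/\beta_{i_1}$ times the coefficient of $\Delta^{\beta-1_{i_1}}$ in $\partial_{i_1}f_n$. The latter monomial contains $\Delta_{i_2}$.

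Let $x^\circ$ be $x$ with block $b_2$ replaced by $m'_{b_2}$, and take
$$g(x)=\nabla_{b_1}\ell_n(x)-\nabla_{b_1}\ell_n(x^\circ).$$
The contribution of the subtracted term does not depend on block row $b_2$ of $\Delta$. It therefore leaves the desired coefficient unchanged. Assumption 1 implies $\|\nabla^2_{b_1b_2}\ell_n\|\le\sqrt{w_{n,b_1}w_{n,b_2}}$, so we may take $\omega=\sqrt{w_{(1)}w_{(2)}}$.

Apply (6) with $E_{i_1}$ and the multi-index $\beta-1_{i_1}$. Since $\beta_i/\beta_{i_1}\le|\alpha|+1\le2^{|\alpha|}$, the second bound in (1) holds with $K=2K_0/\rho$.

**Block terms.** On the polydisc, $\|(C'_{bb}+\Delta_{bb})^{-1}\|\le4R$. Each coordinate of a block term is thus a known holomorphic function. It differs from its central value by at most $\rho+2\gamma R\le1$. Cauchy's formula, used as in (6), gives (1) for these terms too. ∎

#### A.4.2 Complexity (Theorem 1)

Set $\eta=\gamma/(3\kappa)$, $\sigma=\sigma_0$ and $T=\lceil\kappa k/\gamma\rceil$. The exact iterates $\lambda_{t+1}=\Phi(\lambda_t)$ are deterministic. By Lemma 4, they stay in $\mathcal G$ and satisfy $|\lambda_T-\lambda^*|\le\Delta_0e^{-k}$. By Lemmas 4 and 5, the hypotheses of Lemma 3 hold at every $\lambda_t$.

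One run of the algorithm draws $X_0\sim\mathcal N(\lambda_0,\sigma^2I)$ and applies the procedure of Lemma 3 $T$ times. A Markov kernel does not increase TV distance, so the errors add:
$$\mathrm{TV}\big(\operatorname{Law}(X_T),\mathcal N(\lambda^*,\sigma^2I)\big)\le cTkp^2N'2^{-k}+\Delta_0e^{-k}/\sigma.$$

Average $n_0=\lceil\sigma^2/\epsilon\rceil\le2/\epsilon$ independent runs, and add independent $\mathcal N(0,(\epsilon-\sigma^2/n_0)I)$ noise. The result is within TV distance
$$N\Delta_0\,\epsilon^{-1}\operatorname{poly}(\kappa,d^*,k)\,2^{-k}$$
of $\mathcal N(\lambda^*,\epsilon I)$. This is at most $\delta$ for some $k=\mathcal O\big(\log(N\kappa d^*\Delta_0/(\epsilon\delta))\big)$. The total time is $N\epsilon^{-1}\operatorname{poly}(\kappa,d^*,k)$. ∎

#### A.4.3 Accuracy of Marginals (Corollary 1)

Integration by parts gives $\operatorname{Cov}_\pi(v^\top z,v^\top\nabla\ell)=|v|^2$ and $\mathbb E_\pi(v^\top\nabla\ell)^2=\mathbb E_\pi v^\top\nabla^2\ell\,v\le|v|^2$. Hence $\operatorname{sd}_\pi(v^\top z)\ge|v|$.

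The squared Wasserstein distance in the statement equals
$$\big(v^\top(\widehat m-m^*)\big)^2+\big(|\widehat C^\top v|-|C^{*\top}v|\big)^2\le|(\widehat\lambda-\lambda^*)^\top v|^2.$$
Let $\Xi$ be a standard Gaussian in the span of $\Lambda$. The function $\Xi\mapsto|\Xi^\top v|$ is $|v|$-Lipschitz. Its second moment is at most $(d^*+1)|v|^2$, since each row has at most $d^*+1$ free entries. Gaussian concentration gives, with probability at least $1-\delta/2$,
$$|\Xi^\top v|\le\chi|v|\quad\text{for all }v\in\mathcal V,\qquad\chi=\sqrt{d^*+1}+\sqrt{2\log(2|\mathcal V|/\delta)}.$$
Apply Theorem 1 with variance $\epsilon/\chi^2$ and error $\delta/2$. ∎

### A.5 The Full-Rank Optimum (Theorem 2)

#### A.5.1 The Ancestor Pattern Contains the Optimum

By Lemma 4 with the complete pattern, $q^{\rm full}$ exists and is unique. Stationarity in the covariance shows that its precision is $H=\mathbb E_{q^{\rm full}}\nabla^2\ell$. Thus $H_{bb'}=0$ unless $b$ and $b'$ are comparable in the forest.

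Under $q^{\rm full}$, the conditional law of a leaf therefore depends only on its ancestors. Integrating out that leaf changes the precision only among those ancestors, which are pairwise comparable. By induction, each $z_b$ is an affine function of its ancestors plus $\Sigma_b^{1/2}u_b$, where $\Sigma_b$ is its conditional covariance.

Unrolling these equations gives a scale matrix with the ancestor pattern, so $q^*=q^{\rm full}$. Each $A_n$ lies on one root-to-leaf path, which gives the bound on $d^*$.

#### A.5.2 Sampling

We must draw from $\mathcal N(m^*,H^{-1})$, where $H=\nabla_m^2f(\lambda^*)$. Let $W=I-H$, so that $0\preceq W\preceq(1-1/\kappa)I$.

**Multiplication by $W$.** Consider the map
$$\Phi'(\lambda,v)=\big(0,\ v-\nabla_m^2f(\lambda)\,v\big),\qquad v\in\mathbb R^d.$$
Decompose it over factors and blocks as before, giving $v_j$ the weights of $m_j$. Each term involves at most $p=3d^{*2}$ coordinates. Suppose $|\lambda'-\lambda^*|_\infty\le1/K$ and $|v'|_\infty\le1$.

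Let $a_{n,i,\alpha}$ be the Taylor coefficients of $\partial_{m_i}f_n$ at $\lambda'$, and let $1_j$ be the multi-index of $m_j$. The $i$th output of factor $n$ is
$$-\sum_j\sum_\alpha(\alpha_j+1)\,a_{n,i,\alpha+1_j}\,\Delta^\alpha\,(v'_j+\Delta v_j).$$
We estimate its coefficients by Lemma 5. Enlarging a list cannot increase the product of its two smallest entries. Hence $\Phi'$ is $K_1$-admissible at $(\lambda',v')$, with $K_1=2pK^2$.

The same bounds and (F1) show that the Jacobian in $\lambda$ has norm at most $2pK_1|v'|_\infty$. The Jacobian in $v$ has norm at most $1-1/\kappa$.

Set $K_2=8\kappa pK_1$. If $|v|_\infty\le1/K_2$, the full Jacobian has norm at most $1-1/(2\kappa)$ within distance $1/K_2$ of $(\lambda^*,v)$. Lemma 3 then applies with constant $K_2$ and $\eta=1/(6\kappa)$.

Theorem 1 supplies fresh draws from $\mathcal N(\lambda^*,\sigma^2I)$ with error $2^{-k}$. We can thus convert $\mathcal N(v,\sigma^2I)$ into $\mathcal N(Wv,\sigma^2I)$ whenever $|v|_\infty\le1/K_2$.

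**Absorbing the noise.** With $\sigma_0$ taken from this application of Lemma 3, set
$$\omega=\frac1{2\kappa\sqrt{2k}\,K_2},\qquad\sigma=\min\{\sigma_0,\omega/2\},\qquad s^2=\sigma^2+\frac{\sigma^2}{\omega^2}\le\frac12.$$
Define
$$g(x)=\Big(\frac1{1-x}-s^2\Big)^{1/2}=(1-x)^{-1/2}(1-s^2+s^2x)^{1/2}=\sum_{j\ge0}g_jx^j.$$
The coefficients of the first factor lie in $[0,1]$. Those of the second have absolute sum at most $2$. Hence $|g_j|\le2$.

Let $T=\lceil\kappa k\rceil$, and let $g_{\le T}$ be the truncation of $g$ at degree $T$. Then $\|g(W)-g_{\le T}(W)\|\le2\kappa e^{-k}$.

Draw $u\sim\mathcal N(0,I_d)$ and consider the recursion
$$v_0=0,\qquad v_{t+1}=Wv_t+\omega g_{T-t}\,u\quad(0\le t\le T).$$
It ends at $v_{T+1}=\omega g_{\le T}(W)u$. Each $v_t$ is a fixed matrix of norm at most $2\kappa\omega$ applied to $u$. Therefore $|v_t|_\infty\le1/K_2$ for all $t$, except with probability $2d(T+1)e^{-k}$.

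Condition on such a $u$. Starting from $V_0\sim\mathcal N(0,\sigma^2I)$, alternate the conversion above with adding the known vector $\omega g_{T-t}u$. Up to the accumulated TV error, this gives $V_{T+1}\sim\mathcal N(v_{T+1},\sigma^2I)$.

Finally, obtain a fresh $\widehat m\sim\mathcal N(m^*,\sigma^2I)$ from Theorem 1, and return $\widehat z=\widehat m+V_{T+1}/\omega$. After integrating over $u$, its ideal law is
$$\mathcal N\big(m^*,\ g_{\le T}(W)^2+s^2I\big).$$
Since $g(W)^2+s^2I=H^{-1}$, (F3) bounds the total error by $N\operatorname{poly}(\kappa,d^*,k)2^{-k}$. Taking $k=\mathcal O(\log(2N\kappa d^*/\delta))$ proves the claim. ∎

### A.6 Lower Bound (Theorem 3)

In this proof, constants may depend on $d_y$.

**Construction.** Fix a smooth, non-negative, non-zero function $\psi$ with compact support in $(0,1)^{d_y}$ and $\psi,|\nabla\psi|,\|\nabla^2\psi\|\le1$. Let $1/h$ be an integer. Divide $[0,1]^{d_y}$ into cubes of side $h$ with corners $t_j$, and let $\psi_j(y)=h^2\psi((y-t_j)/h)$. For independent uniform signs $s_{n,j}$ and a constant $\beta\le1/6$, set
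$$\ell_n(z,y_n)=\tfrac12(z^2+|y_n|^2)+\beta\sin(z)\sum_js_{n,j}\psi_j(y_n).$$
The Hessian of the perturbation has norm at most $2\beta$. Thus $\frac23I\preceq\nabla^2\ell_n\preceq\frac43I$, and Assumption 1 holds with $\kappa=2$.

Use the coordinate $x=\sqrt Nz$. Then $\ell=\frac12|(x,y)|^2+V$ with $\|\nabla^2V\|\le2\beta$, and $\operatorname{sd}_\pi(x)\le\sqrt{3/2}$.

**Locating the optimum.** Let $f_V(\lambda)=\mathbb E_{q_\lambda}V$ and $\lambda_0=[0,I]$. We have $\nabla F(\lambda_0)=\nabla f_V(\lambda_0)$, so strong convexity gives $|\lambda^*-\lambda_0|\le\frac32|\nabla f_V(\lambda_0)|$.

Stationarity gives $m_x^*=-\partial_{m_x}f_V(\lambda^*)$, and $\nabla f_V$ is $2\beta$-Lipschitz. Therefore

$$|m_x^*+S|\le3\beta\,|\nabla f_V(\lambda_0)|,\qquad S=\partial_{m_x}f_V(\lambda_0)=\frac{\beta e^{-1/(2N)}}{\sqrt N}\sum_{n,j}s_{n,j}\int\psi_j\varphi.\tag{7}$$

The gradient $\nabla f_V(\lambda_0)$ is an orthogonal projection of $[\mathbb E\nabla V,\mathbb E\nabla^2V]$. Each summand of $V$ depends on only $d_y+1$ coordinates. Using Gaussian integration by parts and $|\sin(x/\sqrt N)|\le|x|/\sqrt N$, its contribution has norm at most $c\beta N^{-1/2}h^{d_y+2}$. The $Nh^{-d_y}$ signs are independent, so

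$$\mathbb E|\nabla f_V(\lambda_0)|^2\le c\beta^2h^{d_y+4}.\tag{8}$$

**Unobserved signs.** A query reveals at most one sign. After at most $Nh^{-d_y}/2$ adaptive queries, at least half of the signs remain independent and uniform given the algorithm's history.

Since $\int\psi_j\varphi\ge ch^{d_y+2}$, their contribution $S'$ to $S$ has conditional standard deviation at least $\varsigma=c_1\beta h^{(d_y+4)/2}$, for a constant $c_1>0$. The variable $S'$ is symmetric, and $\mathbb ES'^4\le3(\mathbb ES'^2)^2$. By the Paley–Zygmund inequality, each of the events $S'\ge\varsigma/\sqrt2$ and $S'\le-\varsigma/\sqrt2$ has conditional probability at least $1/24$. Any estimate therefore differs from $-S$ by at least $\varsigma/\sqrt2$ with probability at least $1/24$.

By (7), (8) and Markov's inequality, $\Pr(|m_x^*+S|>\varsigma/4)\le c\beta^2$. Fix $\beta$ so that this is at most $1/48$. The error in estimating $m_x^*$ then exceeds $\varsigma/3$ with probability at least $1/48$. The same holds for some fixed choice of signs.

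For small enough $\epsilon$, take $1/h$ to be the largest integer for which $\varsigma\ge4\sqrt\epsilon$. Then $\varsigma/3>\sqrt\epsilon\operatorname{sd}_\pi(x)$, so the algorithm fails with probability greater than $0.01$. A successful algorithm thus needs more than
$$\tfrac12Nh^{-d_y}\ge c_{d_y}N\epsilon^{-d_y/(d_y+4)}$$
queries. ∎
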